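# A sharp sample size bound for subgroup analysis in Gaussian multi level cluster randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample size formulae for a differential intervention effect in a cluster randomized trial (CRT) often treat the variance components as known, although the test must keep its level when they are not. We determine how much any other test or design can achieve in a Gaussian three-level model with two subgroups, where the subgroup contrast may vary between schools. Suppose that there are $m\ge5$ schools, that the target power to find the correct sign is at least 80%, and that the differential effect is at most four standard deviations of the school intercept. We give a finite-sample lower bound on the required signal-to-noise ratio that holds for all valid tests and all allocations of classes and students, and is attained in balanced designs. It exceeds the ratio needed by Student's test with $m$ degrees of freedom. Hence no valid test or reallocation saves more than one school per arm over the balanced school-level $t$ test. The proof rests on two inequalities for normal samples. The Lehmann–Stein power envelope gains less than one degree of freedom over the one-sided $t$ test, and above an explicit power threshold it cannot be raised by making the precisions unequal.

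**Keywords:** cluster randomized trials, degrees of freedom, power envelope, sample size determination, unequal cluster sizes.

## 1. Introduction

In a multi level CRT, students are nested in classes and classes in schools, and whole schools are randomized. Wang et al. (2023) and Li et al. (2023) give sample size methods for subgroup-specific and heterogeneous effects in clustered trials. Chakraborty, Wang, Tiwari and Ghosh (2024), henceforth CWTG, allow the subgroups to consist of students or of classes. For balanced designs they derive the variance $v$ of the estimated differential effect, and size the trial by
$$\delta^2/v\ \ge\ (z_{1-\alpha/2}+z_{1-\beta})^2. \tag{1}$$
This calculation takes the variance components as known, and their test is justified asymptotically. We ask what replaces (1) when the level must hold in finite samples, but the test and the design may be chosen freely.

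For a single normal sample, Lehmann and Stein (1948) showed that the most powerful test of Student's hypothesis against a fixed alternative, at levels below $1/2$, rejects inside a ball. King (1988) compared this envelope numerically with the $t$ test. Hodges and Lehmann (1970) found the asymptotic deficiency of the $t$ test relative to the known-variance test. Wang and Ramdas (2023) observed that, as $\alpha\to0$, intervals from $m$ observations can have width of order $\alpha^{-1/m}$, against $\alpha^{-1/(m-1)}$ for Student's interval. Elliott, Müller and Watson (2015) compute power bounds from approximate least favorable distributions.

On the design side, allocations are usually compared through the variance of an estimator or an asymptotic noncentrality parameter (van Breukelen, Candel and Berger, 2007; Tong, Esserman and Li, 2022; Wani and Singh, 2026). Hájek (1962) and Bakirov and Székely (2006) bound the null distributions of particular Student-type statistics under unequal variances. We know of no earlier sharp finite-sample power bound over all tests and all designs in this setting.

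### 1.1. Motivating example: a trial with ten schools

The Bahamian HIV prevention data analysed by CWTG come from 933 students in ten schools of unequal size. A $t$ test on the ten school-level subgroup contrasts has only eight degrees of freedom. One might hope to recover many more by pooling with the within-school variation, by selecting among covariance models, or by using accurate planning values. One might also make some schools very large, so that they reveal the between-school variance more precisely. Our bound limits all of these devices at once.

### 1.2. Our contributions

We first prove that the Lehmann–Stein envelope for $m\ge2$ observations lies strictly below the power of the $t$ test with $m$ degrees of freedom. This holds at every one-sided level below $1/2$ and every positive noncentrality. Next we show that unequal precisions cannot raise the envelope when the power exceeds $P(\chi^2_m\le m+2)$, which is below 0.8 for $m\ge5$. In that range, and for effects of at most four standard deviations of the school intercept, these results give the exact replacement for (1). We also show that the number $m$ cannot be lowered uniformly in $\alpha$, and that some restriction on the effect size is necessary.

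Section 2 describes the model and Section 3 states the results. Section 4 returns to the ten-school trial, and Section 5 concludes. All proofs are in the technical appendix.

## 2. Statistical Model

### 2.1. The unified framework

There are $m\ge2$ schools and $N$ students. A *cell* is a nonempty set consisting of all students who share a class and a subgroup, and $C$ is the number of cells. Let $X_i\in\{0,1\}$ be the arm of school $i$, and $L_g\in\{0,1\}$ the subgroup indicator. For student $k$ of subgroup $g$ in class $j$ of school $i$,
$$
\begin{aligned}
Y_{ijgk}={}&\beta_0+\tau(L_g-\tfrac12)+\xi(X_i-\tfrac12)+\delta(X_i-\tfrac12)(L_g-\tfrac12)\\
&+u_i+u_{g(i)}+u_{j(i)}+u_{g(ij)}+\epsilon_{ijgk}.
\end{aligned}\tag{2}
$$
The random terms are independent centered normals with respective variances $\sigma_3^2,\sigma_s^2,\sigma_b^2,\sigma_c^2$ and $\sigma_e^2>0$. Centering the indicators does not change $\delta$. The fixed effects and the school-level components $\sigma_3^2,\sigma_s^2\ge0$ are unknown. The other components may be known or unknown.

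The design is fixed but otherwise arbitrary. It is *balanced* if the arms have equally many schools, every school has the same number of cells in each subgroup, all cells have the same size, and, for subgrouping at level one, every class has two cells. For any design put
$$v=16\left(\frac{\sigma_e^2}{N}+\frac{\sigma_c^2}{C}+\frac{\sigma_s^2}{2m}\right). \tag{3}$$
In a balanced design, let $D_i$ be the difference between the two subgroup means in school $i$. The $D_i$ are independent $N(\tau+\delta(X_i-\frac12),\,mv/4)$, and the difference $\hat\delta$ of their arm means has variance $v$.

A *rule* declares $\delta>0$ with probability $\varphi_+(Y)$, declares $\delta<0$ with probability $\varphi_-(Y)$, and otherwise makes no declaration. It has *level* $\alpha\in(0,1)$ if $E(\varphi_++\varphi_-)\le\alpha$ whenever $\delta=0$. Fix planning values of all the parameters, with $\delta>0$. The *power* is $\min(E_\delta\varphi_+,E_{-\delta}\varphi_-)$, with the other parameters held at their planning values. As in (1), only rejections with the correct sign count. A rule may depend on all the planning values, and it need not be unbiased or invariant.

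*Notations.* Put $\gamma=\alpha/2$, $e=m^{-1/2}(1,\dots,1)^T$ and $p_m=P(\chi^2_m\le m+2)$. With $Z_0\sim N(0,1)$ independent of $\chi_\nu$, let
$$\pi_\nu(\theta)=P\big(Z_0+\theta>t_{\nu,1-\gamma}\,\chi_\nu/\sqrt\nu\big)$$
be the power of Student's test with $\nu$ degrees of freedom. We write $G_k(x,\lambda)$ and $h_k(x,\lambda)$ for the distribution function and density of the noncentral $\chi^2_k(\lambda)$ law.

### 2.2. Subgrouping at level one

Here each class has at most two cells. The covariance in equation (5) of CWTG, on which their sample size formula rests, is the case $\sigma_s^2=\sigma_{\rm grp}^2$, $\sigma_b^2=\sigma_2^2$, $\sigma_c^2=0$. Then (3) agrees with their Proposition 3.1.2.

Their model equation and simulations describe a different case, $\sigma_s^2=0$ and $\sigma_c^2=\sigma_{\rm grp}^2$. Either case may serve as our planning value. We require only that the level also hold when $\sigma_s^2>0$.

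### 2.3. Subgrouping at level two

Here each class is one cell, and we set $\sigma_b^2=0$. Model (7) of CWTG is the case $\sigma_s^2=\sigma_2^2$, $\sigma_c^2=\sigma_1^2$, and (3) agrees with their Proposition 3.2.2.

## 3. Methodology

### 3.1. Schools with equal precisions

For $\theta>0$, let $\mathcal E_m(\theta)$ be the largest power at $N(\theta e,I_m)$ among tests that have level $\gamma$ under every $N(0,\rho^2I_m)$, $\rho>0$. The following is the solution of Lehmann and Stein (1948), in a convenient parametrization.

**Proposition 3.1.1.** There are $\kappa\in(0,1)$ and $B>0$, depending only on $m$ and $\gamma$, such that
$$G_m(\kappa^2B,B)=\max_{\lambda>0}G_m(\kappa^2\lambda,\lambda)=\gamma.$$
Let $\rho>1$ solve $\theta=\sqrt B(\rho-1/\rho)$, and put $\mathcal K=\{u:\|u-\sqrt B\rho e\|\le\kappa\sqrt B\rho\}$. Then $\mathcal K$ is the most powerful level $\gamma$ region for $N(0,\rho^2I_m)$ against $N(\theta e,I_m)$. Its probability is at most $\gamma$ under every $N(w,\tilde\rho^2I_m)$ with $w\perp e$. Consequently
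$$\mathcal E_m(\theta)=G_m(\kappa^2B\rho^2,\,B/\rho^2). \tag{4}$$

By (4), $\mathcal E_m$ increases continuously and strictly from $\gamma$ to 1. Our first theorem shows that tuning a test to the true alternative is worth less than one degree of freedom.

**Theorem 3.1.1.** *For all $m\ge2$, $\gamma\in(0,\frac12)$ and $\theta>0$,*
$$\pi_{m-1}(\theta)\ \le\ \mathcal E_m(\theta)\ <\ \pi_m(\theta).$$

### 3.2. Schools with unequal precisions

For $a\in(0,\infty)^m$ and $s\ge0$, consider two laws for $Z=(Z_1,\dots,Z_m)$:
$$P_a=\bigotimes_{i=1}^m N(1,\,1/a_i),\qquad Q_{a,s}=\bigotimes_{i=1}^m N(0,\,1/a_i+s).$$
Under $P_a$ the schools share a unit effect. Under $Q_{a,s}$ the mean effect is zero and the between-school variance is larger by $s$.

**Theorem 3.2.1.** *Let $m\ge2$, $\gamma\in(0,\frac12)$, $\theta>0$ and $\sum_ia_i\le\theta^2$. If a test has level $\gamma$ under $Q_{a,s}$ for every $s\in[0,1]$, then its power under $P_a$ is at most $\max\{p_m,\mathcal E_m(\theta)\}$.*

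### 3.3. Power and sample size of the trial

From now on $\theta=\delta/\sqrt v$, evaluated at the planning values.

**Theorem 3.3.1.** *Consider model (2).*

*(a) If $\delta\le4\sigma_3$, then in every design every level $\alpha$ rule has power at most $\max\{p_m,\mathcal E_m(\theta)\}$. In particular, a power above $p_m$ is strictly below $\pi_m(\theta)$.*

*(b) In a balanced design put $U_i=(2X_i-1)(D_i-\tau)/\sqrt{mv/4}$, using the planning values of $\tau$ and $v$. Declare $\delta>0$ if $U\in\mathcal K$, and $\delta<0$ if $-U\in\mathcal K$. This rule has level $\alpha$ and power $\mathcal E_m(\theta)$.*

For a target $1-\beta\in(p_m,1)$, define $\theta^*_m$ and $\theta_\nu$ by $\mathcal E_m(\theta_m^*)=\pi_\nu(\theta_\nu)=1-\beta$.

**Proposition 3.3.1.** Suppose that $\delta\le4\sigma_3$ and $1-\beta>p_m$. The second condition holds whenever $m\ge5$ and $1-\beta\ge0.8$.

(a) In any design, a level $\alpha$ rule with power at least $1-\beta$ can exist only if
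$$\delta^2/v\ \ge\ (\theta_m^*)^2. \tag{5}$$
In a balanced design, (5) is also sufficient. Moreover, $\theta_m<\theta^*_m\le\theta_{m-1}$.

(b) Take a balanced design with $m$ schools, $C$ cells and $N$ students. Suppose that some design with $m$ schools, at most $C$ cells and at most $N$ students admits a level $\alpha$ rule with power at least $1-\beta$. Add one school of the same shape to each arm of the balanced design. Then the two-sample $t$ test on the $D_i$ has power greater than $1-\beta$.

Under these assumptions, the sample size formulae of CWTG therefore become exact when $z_{1-\alpha/2}+z_{1-\beta}$ is replaced by $\theta^*_m$. The next result shows that the count $m$ is best possible, and explains the condition on $\sigma_3$.

**Proposition 3.3.2.** Fix $m\ge2$ and $\beta\in(0,1)$.

(a) For every real $\nu\in(0,m)$ and all sufficiently small $\alpha$, there is a $\theta$ with $\mathcal E_m(\theta)\ge1-\beta>\pi_\nu(\theta)$.

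(b) In a balanced design, every level $\alpha$ rule has power below $\pi_{2m}(\theta)$. This needs no condition on $\sigma_3$ or on the power.

(c) Take a balanced design with subgrouping at level two and planning value $\sigma_3=0$. For every real $\nu\in(0,2m)$ and all sufficiently small $\alpha$, there are a $\delta$ and a level $\alpha$ rule with power at least $1-\beta>\pi_\nu(\theta)$.

**Remark 3.3.1.** The subgroup contrasts lie in a middle stratum of the analysis of variance. The within-school strata bound their variance from below, and Theorem 3.3.1 holds even if those strata's variances are known. The school means bound it from above, and part (c) exploits this bound when $\sigma_3=0$.

**Remark 3.3.2.** The rule in Theorem 3.3.1(b) is a benchmark, and it can lose much of its power if the planning values are wrong. The $t$ test in Proposition 3.3.1(b) does not use them.

## 4. Application to the Motivating Design

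Take $m=10$, $\alpha=0.05$ and $1-\beta=0.8$, so that $p_{10}\approx0.715$. Formula (1) asks for $\theta\ge2.80$. The noncentral $t$ distribution gives $\theta_{10}\approx3.11$, $\theta_9\approx3.15$ and $\theta_8\approx3.20$. If $\delta\le4\sigma_3$, every valid rule thus needs a precision $1/v$ at least about 23% larger than (1) suggests. The balanced school-level $t$ test needs about 31% more.

The shortfall cannot always be made up with more students. Use setting I of CWTG with their level-one covariance, so that $\sigma_e^2=0.8$, $\sigma_s^2=0.05$, $\sigma_c^2=0$ and $\sigma_3^2=0.1$. Let $\delta=0.6<4\sigma_3$. With six classes per school, their formula prescribes 19 students per subgroup in each class. However, (3) gives $v>0.04$, and hence $\theta<3$, in every design with ten schools. The power of a valid rule is therefore below $\pi_{10}(3)\approx0.77$, however many classes and students are enrolled.

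## 5. Conclusions

For target powers above $p_m$ and effects $\delta\le4\sigma_3$, inequality (5) is necessary in every design and sufficient in balanced ones. In this range the balanced design of CWTG is exactly optimal among designs with the same totals. Their normal-quantile requirement is too small for any valid rule, while the school-level $t$ test is within one school per arm of the optimum.

Theorem 3.2.1 also applies directly to normal random-effects meta-analysis with known within-study variances. We have not determined the best unbalanced design for powers below $p_m$ or for $\delta>4\sigma_3$. Non-Gaussian outcomes and more than two subgroups are not covered.

## References

Amos, D. E. (1974). Computation of modified Bessel functions and their ratios. *Math. Comp.* 28, 239–251.

Bakirov, N. K. and Székely, G. J. (2006). Student's t-test for Gaussian scale mixtures. *J. Math. Sci.* 139, 6497–6505.

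Chakraborty, S., Wang, B., Tiwari, R. and Ghosh, S. (2024). Subgroup analysis in multi level hierarchical cluster randomized trials. arXiv:2411.11301.

Danskin, J. M. (1966). The theory of max-min, with applications. *SIAM J. Appl. Math.* 14, 641–664.

Elliott, G., Müller, U. K. and Watson, M. W. (2015). Nearly optimal tests when a nuisance parameter is present under the null hypothesis. *Econometrica* 83, 771–811.

Hájek, J. (1962). Inequalities for the generalized Student's distribution and their applications. *Sel. Transl. Math. Statist. Probab.* 2, 63–74.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41, 783–801.

King, M. L. (1988). The power of Student's t test: can a non-similar test do better? Working Paper 13/88, Monash University.

Lehmann, E. L. and Stein, C. (1948). Most powerful tests of composite hypotheses. I. Normal distributions. *Ann. Math. Statist.* 19, 495–516.

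Li, F., Chen, X., Tian, Z., Esserman, D., Heagerty, P. J. and Wang, R. (2023). Designing three-level cluster randomized trials to assess treatment effect heterogeneity. *Biostatistics* 24, 833–849.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Tong, G., Esserman, D. and Li, F. (2022). Accounting for unequal cluster sizes in designing cluster randomized trials to detect treatment effect heterogeneity. *Stat. Med.* 41, 1376–1396.

van Breukelen, G. J. P., Candel, M. J. J. M. and Berger, M. P. F. (2007). Relative efficiency of unequal versus equal cluster sizes in cluster randomized and multicentre trials. *Stat. Med.* 26, 2589–2603.

Wang, H. and Ramdas, A. (2023). Anytime-valid t-tests and confidence sequences for Gaussian means with unknown variance. arXiv:2310.03722.

Wang, X., Goldfeld, K. S., Taljaard, M. and Li, F. (2023). Sample size requirements to test subgroup-specific treatment effects in cluster-randomized trials. *Prevention Science*.

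Wani, M. A. and Singh, S. P. (2026). Power-optimal allocation in multi-arm cluster randomized trials. arXiv:2611.00842.

## Supplementary material: Technical appendix

### S.1. Equal precisions

*Notations and identities.* With $I_\nu$ the modified Bessel function, we have $\partial_\lambda G_k=-h_{k+2}$ and
$$h_k(x,\lambda)=\tfrac12e^{-(x+\lambda)/2}(x/\lambda)^{(k-2)/4}I_{k/2-1}(\sqrt{x\lambda}). \tag{S1}$$
For $k\ge2$ and $z>0$, the ratio $R_k=I_{k/2}/I_{k/2-1}$ satisfies the following standard relations (see Amos, 1974):
$$\frac z{R_k}=k+zR_{k+2},\qquad R_{k+2}\le R_k,\qquad R_k'=1-R_k^2-\frac{k-1}zR_k\ge0. \tag{S2}$$

**Proof of Proposition 3.1.1.** The function $G_m(\kappa^2\lambda,\lambda)$ tends to zero as $\lambda\to0$ or $\lambda\to\infty$, uniformly for $\kappa$ in compact subsets of $[0,1)$. Its maximum over $\lambda$ is therefore attained and is continuous in $\kappa$. This maximum is zero at $\kappa=0$. Its lower limit as $\kappa\to1$ is at least $\lim_{\lambda\to\infty}G_m(\lambda,\lambda)=\frac12$. Hence $\kappa$ and $B$ exist.

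The log likelihood ratio of $N(\theta e,I_m)$ to $N(0,\rho^2I_m)$ is
$$m\log\rho-\tfrac12\theta^2+\theta e^Tu-\tfrac12(1-\rho^{-2})\|u\|^2. \tag{S3}$$
Its upper level sets are the balls centered at $\theta e/(1-\rho^{-2})=\sqrt B\rho e$.

Let $w\perp e$ and $\lambda=B\rho^2/\tilde\rho^2$. Under $N(w,\tilde\rho^2I_m)$, the ball $\mathcal K$ has probability
$$G_m(\kappa^2\lambda,\ \lambda+\|w\|^2/\tilde\rho^2)\le G_m(\kappa^2\lambda,\lambda)\le\gamma,$$
with equality when $w=0$ and $\tilde\rho=\rho$. The Neyman–Pearson lemma gives optimality. Finally, $\sqrt B\rho-\theta=\sqrt B/\rho$ gives (4). ∎

**Lemma 1.** *(a) The number $q=B(1-\kappa^2)$ lies in $[m-1,m]$. (b) If $\mathcal E_m(\theta)\ge p_m$, then $\rho^2\le1+\theta^2/m$.*

**Proof.** (a) Stationarity at $\lambda=B$ gives $\kappa^2h_m=h_{m+2}$ at $(\kappa^2B,B)$. By (S1), this says $\kappa=R_m(\zeta)$, where $\zeta=\kappa B$. Evaluating (S2) at $\zeta$, we get $B=m+\zeta R_{m+2}>m$ and
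$$q=m+\zeta(R_{m+2}-R_m)\le m,\qquad q=m-1+\zeta R_m'/R_m\ge m-1.$$

(b) The same relations give
$$\frac{\zeta^2}{B-m}=\frac{\zeta}{R_{m+2}}=m+2+\zeta R_{m+4}\le B+2.$$
Suppose $\rho^2>1+\theta^2/m$. Since $\theta^2=B(\rho^2-1)^2/\rho^2$, this means that $\lambda=B/\rho^2$ exceeds $B-m$. Then $\kappa^2B\rho^2=\zeta^2/\lambda<B+2<\lambda+m+2$, so
$$\mathcal E_m(\theta)<G_m(\lambda+m+2,\lambda).$$

The right side equals $p_m$ at $\lambda=0$, so it suffices to show that it decreases in $\lambda$. Its derivative is $h_m-h_{m+2}$, evaluated at $x=\lambda+m+2$. Put $z=\sqrt{x\lambda}$ and $b=h_{m+2}/h_m=xR_m(z)/z$. By (S2),
$$x/b=m+zR_{m+2}(z)\le m+zR_m(z)=m+b\lambda.$$
Since $x>m+\lambda$, we must have $b>1$, as required. ∎

**Proof of Theorem 3.1.1.** The one-sample $t$ test competes in the definition of $\mathcal E_m$, which gives the first inequality. For the second, we regard the two power curves as distribution functions in $\theta$ and show that they cross only once.

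*Step 1: the two densities.* For every real $\theta$, let $\rho>0$ solve $\theta=\sqrt B(\rho-1/\rho)$, and let $H(\theta)$ be the right side of (4). Both $H$ and $\pi_m$ are distribution functions on $\mathbb R$, and $H(0)=\pi_m(0)=\gamma$.

The product of the two arguments in (4) is the constant $\zeta^2$. Using (S1) and $R_m(\zeta)=\kappa$, we obtain
$$\frac{dH}{d\rho}=2\kappa^2B\rho\,h_m+2B\rho^{-3}h_{m+2}\ \propto\ (\rho^{m-1}+\rho^{m-3})\,e^{-B(\kappa^2\rho^2+\rho^{-2})/2}.$$
Write $n=m-1\ge1$. Since $d\theta/d\rho=\sqrt B(1+\rho^{-2})$, we have $H'(\theta)\propto e^{-\theta^2/2}\rho^{n}e^{q\rho^2/2}$. Hence
$$w(\theta):=\theta+\frac{H''}{H'}=\frac{\rho(n+q\rho^2)}{\sqrt B(1+\rho^2)}.$$

Next, $\pi_m$ is the distribution function of $c\chi_m-Z_0$, where $c=t_{m,1-\gamma}/\sqrt m>0$. With $\eta=c^2/(1+c^2)$,
$$\pi_m'(\theta)\propto e^{-\theta^2/2}J(\theta),\qquad J(\theta)=\int_0^\infty z^{m-1}e^{\theta z-z^2/(2\eta)}\,dz.$$
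Integration by parts gives $J''=\eta(mJ+\theta J')$. Thus $\omega=J'/J$ satisfies
$$\omega'=\eta(m+\theta\omega)-\omega^2. \tag{S4}$$
As $\theta\to-\infty$, we have $|\theta|w\to m-1$, while rescaling $z$ by $|\theta|$ shows that $|\theta|\omega\to m$. So $\Delta=\omega-w=\{\log(\pi_m'/H')\}'$ is positive near $-\infty$.

*Step 2: a monotone coefficient.* Put $x=\rho^2$ and $\varepsilon=q-n$. By Lemma 1(a), $\varepsilon\in[0,1]$. Define
$$\Lambda(x)=1+(n+1-\varepsilon)x+qx^2,\qquad S(x)=n+\frac{\varepsilon(1+3x)}{(1+x)^2}-\frac{\varepsilon^2x}{1+x}.$$
Direct calculation gives $m+\theta w=\Lambda(x)/(1+x)>0$ and
$$B(w'+w^2)=\frac{x\{(n+qx)^2(1+x)+n+(3q-n)x+qx^2\}}{(1+x)^3}=\frac{q\Lambda(x)-S(x)}{1+x}.$$
Therefore
$$\Gamma:=\frac{w'+w^2}{m+\theta w}=\frac1B\left(q-\frac{S(x)}{\Lambda(x)}\right).$$

We claim that $\Gamma$ is strictly increasing. We have $S>0$, $\Lambda'\ge1$ and
$$S'(x)=\frac{\varepsilon(1-3x)}{(1+x)^3}-\frac{\varepsilon^2}{(1+x)^2}.$$
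For $x\ge1$, $S'\le0$. For $0<x<1$, $S\ge1$ and $S'<1/(1+x)$, whereas $\Lambda\le1+x\Lambda'\le(1+x)\Lambda'$. In both cases $S'/S<\Lambda'/\Lambda$, which proves the claim.

*Step 3: counting crossings.* By (S4),
$$\Delta'=(\eta\theta-\omega-w)\Delta+(\eta-\Gamma)(m+\theta w).$$
Multiply $\Delta$ by a positive integrating factor. The derivative of the product has the sign of $\eta-\Gamma$, so the product first increases and then decreases, with either phase possibly empty. It is positive near $-\infty$. Hence $\Delta$ has at most one zero, where it passes from positive to negative.

Thus $\pi_m'/H'$ is strictly increasing and then, possibly, strictly decreasing. It follows that $\pi_m-H$ is successively strictly decreasing, increasing and decreasing, with some phases possibly empty. It vanishes at $\pm\infty$, so it is negative in the first phase and positive in the last. Its zero at $\theta=0$ therefore lies in the increasing phase, and $\pi_m>H$ on $(0,\infty)$. ∎

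### S.2. Unequal precisions

Write $\mathsf p_a$ and $\mathsf q_{a,s}$ for the densities of $P_a$ and $Q_{a,s}$. For $k>0$ let
$$F(a,s)=F_k(a,s)=\int(\mathsf p_a-k\,\mathsf q_{a,s})_+ .$$
The densities are continuously differentiable in $(a,s)$ as elements of $L^1$, and $\{\mathsf p_a=k\mathsf q_{a,s}\}$ is a null set. So $F$ is continuously differentiable, and for any parameter derivative $\partial$,
$$\partial F=\int_{\{\mathsf p_a>k\mathsf q_{a,s}\}}\partial(\mathsf p_a-k\,\mathsf q_{a,s}). \tag{S5}$$
This derivative is continuous in $k$, and is $O(1+k)$ locally uniformly in $(a,s)$.

The next lemma shows that, at a least favorable $s$, moving precision away from the most precise school increases $F$.

**Lemma 2.** *Suppose that $0<s\le1$, $F(a,s)>0$ and $\partial_sF(a,s)\le0$. If $a_i<a_j=\max_ra_r$, then $\partial_{a_i}F>\partial_{a_j}F$ at $(a,s)$.*

**Proof.** *Step 1: the derivatives.* Put $y_r=sa_r$ and $W_r=1-y_rZ_r/(1+y_r)$. Completing the square gives $\log(\mathsf p_a/\mathsf q_{a,s})=M_0-T$, where
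$$M_0=\frac m{2s}+\frac12\sum_r\log(1+y_r),\qquad T=\sum_r\frac{(1+y_r)W_r^2}{2s}.$$
Under $Q_{a,s}$, the $W_r$ are independent $N(1,\,sy_r/(1+y_r))$. Let $f$ be the density of $T$ under this law. It is positive and continuous on $(0,\infty)$.

For a multiset $A$ of indices, let $f_A$ be $f$ convolved with one exponential density of mean $y_r$ for each occurrence of $r$ in $A$. Appending $r$ to $A$ divides the Laplace transform by $1+ty_r$, and
$$f_A=f_{Ar}+y_rf_{Ar}'. \tag{S6}$$

For $t>1$, Fubini's theorem and a Gaussian integral give
$$\int_0^\infty F_k\,k^{t-2}\,dk=\frac{1}{t(t-1)}\int \mathsf p_a^t\,\mathsf q_{a,s}^{1-t}=\frac{e^{\Psi}}{t(t-1)},$$
where
$$2\Psi=\sum_r\left\{t\log(1+y_r)-\log(1+ty_r)+\frac{t(t-1)a_r}{1+ty_r}\right\}.$$
Differentiating $\Psi$, we find
$$\frac{2\,\partial_{a_r}\Psi}{t(t-1)}=\frac1{(1+ty_r)^2}+\frac{sy_r}{(1+y_r)(1+ty_r)},$$
$$\frac{2\,\partial_s\Psi}{t(t-1)}=\sum_ra_r^2\left\{\frac s{(1+y_r)(1+ty_r)}-\frac t{(1+ty_r)^2}\right\}.$$

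We may differentiate under the integral over $k$, because $F_k=0$ for $k\ge e^{M_0}$ and $\partial F_k=O(1+k)$. Also $e^\Psi=e^{tM_0}\hat f(t)$, where $\hat f$ is the Laplace transform of $f$. After differentiating, substitute $k=e^{M_0-x}$. This shows that $k^{-1}\partial F_k$, as a function of $x>0$, has Laplace transform $\hat f(t)\,\partial\Psi/\{t(t-1)\}$. By uniqueness and continuity,
$$\frac2k\,\partial_{a_r}F=g_r:=f_{rr}+\frac{sy_r}{1+y_r}f_r,\qquad
\frac2k\,\partial_sF=\sum_ra_r^2\left(\frac{sf_r}{1+y_r}-f_{rr}'\right). \tag{S7}$$
The right sides are evaluated at $x=M_0-\log k$, which is positive since $F>0$. Comparing Laplace transforms also gives
$$g_i-g_j=(y_j-y_i)\left\{f_{iij}'+f_{ijj}'-\frac{s\,(f_{ij}-y_iy_jf_{ij}')}{(1+y_i)(1+y_j)}\right\}. \tag{S8}$$

When $Q_{a,s}$ is tilted by $e^{-tT}$, the variable $W_j$ has mean $1/(1+ty_j)$ and variance $sy_j/\{(1+y_j)(1+ty_j)\}$. Hence $E(W_j\mid T)=f_j/f$ and $E(W_j^2\mid T)=g_j/f$, evaluated at $T$. By the Cauchy–Schwarz inequality and continuity,
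$$f_j^2\le f\,g_j\quad\text{on }(0,\infty). \tag{S9}$$

*Step 2: log-concavity.* Let $\psi$ be the density of $W$ under $Q_{a,s}$. Then
$$f_j(x)=\frac1{y_j}\int \mathbf 1\{T(w)\le x\}\,e^{-(x-T(w))/y_j}\,\psi(w)\,dw.$$
The set $\{(x,w):T(w)\le x\}$ is convex. The coefficient of $w_r^2$ in the logarithm of the remaining factors is $(1+y_r)(y_j^{-1}-y_r^{-1})/(2s)$, which is nonpositive because $y_j$ is maximal. So the integrand is log-concave in $(x,w)$. Marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973). Hence $f_A$ is log-concave whenever $j\in A$.

For nonempty $A$ write $\ell_A=f_A'/f_A$. We claim that
$$\ell_A\le\ell_{Ar}\ \ \text{if } j\in A,\qquad\qquad \ell_{Ar}\le\ell_{Aj}\ \ \text{for every }A. \tag{S10}$$
For the first claim, (S6) gives $f_A/f_{Ar}=1+y_r\ell_{Ar}$, which is nonincreasing in $x$. For the second, (S6) gives
$$\frac{f_{Aj}}{f_{Ar}}=\frac{1+y_r\ell_{Arj}}{1+y_j\ell_{Arj}},$$
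with a positive denominator. Since $y_r\le y_j$, this is a nonincreasing function of $\ell_{Arj}$, and hence a nondecreasing function of $x$. This proves (S10).

*Step 3: the sign.* All functions are now evaluated at $x=M_0-\log k$. By (S6) and $s\le1$,
$$f_{Ar}'\ge\frac{sf_A}{1+y_r}\quad\Longleftrightarrow\quad\ell_{Ar}\ge\frac{s}{1+(1-s)y_r}. \tag{S11}$$
Since $\partial_sF\le0$, (S7) supplies an index $r$ with $f_{rr}'\ge sf_r/(1+y_r)$. By (S10) and (S11),
$$\ell_{ijj}\ge\ell_{jj}\ge\ell_{rj}\ge\ell_{rr}\ge\frac s{1+(1-s)y_r}\ge\frac s{1+(1-s)y_j}.$$
Applying (S11) again gives
$$f_{jj}'\ge\frac{sf_j}{1+y_j},\qquad f_{ijj}'\ge\frac{sf_{ij}}{1+y_j}.$$

The first of these yields $g_j\le f_{jj}+y_jf_{jj}'=f_j$. Then (S9) gives $f_j\le f$, so $\ell_j\ge0$ by (S6). By (S10), $\ell_{iij}\ge\ell_{ij}\ge0$. The expression in braces in (S8) is therefore at least
$$\frac{sf_{ij}}{1+y_j}\left(1-\frac1{1+y_i}\right)>0.$$
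Thus $g_i>g_j$, and (S7) completes the proof. ∎

**Lemma 3.** *Let $\sum_ra_r=\theta^2$, let $\bar a=(\theta^2/m,\dots,\theta^2/m)$, and let $k>e^{-\theta^2/2}$. Then*
$$\min_{0\le s\le1}F(a,s)\le\min_{0\le s\le1}F(\bar a,s).$$

**Proof.** Let $a^*$ maximize the continuous function $F_*(b)=\min_{0\le s\le1}F(b,s)$ over the compact set
$$\Big\{b:\ \sum_rb_r=\theta^2,\ \ \min_ra_r\le b_i\le\max_ra_r\ \text{for all }i\Big\}.$$
This set contains $a$ and $\bar a$. We are done if $F_*(a^*)=0$ or $a^*=\bar a$. Otherwise, let $i$ and $j$ index a smallest and a largest coordinate of $a^*$.

At $s=0$, the region in (S5) is $\{\sum_ra_r^*Z_r>\log k+\theta^2/2\}$. Its threshold is positive, so its probability under $Q_{a^*,s}$ has a positive derivative in $s$. Hence $\partial_sF(a^*,0)<0$. Every minimizing $s$ therefore lies in $(0,1]$ and satisfies $\partial_sF\le0$. By Lemma 2, $(\partial_{a_i}-\partial_{a_j})F>0$ at each such $s$.

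The directional derivative of a minimum of a $C^1$ function over a compact set is the least directional derivative among the minimizers (Danskin, 1966). So $F_*$ strictly increases when a small amount is moved from $a_j^*$ to $a_i^*$. This move stays in the set above, which contradicts maximality. ∎

**Proof of Theorem 3.2.1.** If $\mathcal E_m(\theta)<p_m$, increase $\theta$ until equality holds. This leaves the asserted bound unchanged.

We may also assume $\sum_ia_i=\theta^2$. Indeed, if $a'\ge a$ coordinatewise, adding independent $N(0,1/a_i-1/a_i')$ noise turns $P_{a'}$ and $Q_{a',s}$ into $P_a$ and $Q_{a,s}$. A test for $a$ thus gives a test for $a'$ with the same level and power.

By Lemma 1(b), $s^*=m(\rho^2-1)/\theta^2$ lies in $(0,1]$. Multiplication by $\theta/\sqrt m$ turns $P_{\bar a}$ and $Q_{\bar a,s^*}$ into $N(\theta e,I_m)$ and $N(0,\rho^2I_m)$. Let $k$ be their likelihood ratio on the boundary of $\mathcal K$. Then $F(\bar a,s^*)=\mathcal E_m(\theta)-k\gamma$. Since $0\notin\mathcal K$, (S3) gives $k>\rho^me^{-\theta^2/2}>e^{-\theta^2/2}$.

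A test $\varphi$ as in the theorem satisfies $E_{P_a}\varphi\le k\gamma+F(a,s)$ for every $s\in[0,1]$. By Lemma 3,
$$E_{P_a}\varphi\le k\gamma+F(\bar a,s^*)=\mathcal E_m(\theta).\qquad∎$$

### S.3. The trial

**Proof of Theorem 3.3.1.** (a) Let $V_i$ be the planning covariance matrix of the responses $Y_i$ in school $i$. Let $\mu_i$ be their planning mean with $\delta$ replaced by zero. Let $c_i$ be the vector of the values $L_g-\frac12$ for the students of that school, and put $d_i=\delta(X_i-\frac12)c_i$. Under the planning values, $Y_i\sim N(\mu_i+d_i,V_i)$. Symbols without the index $i$ refer to the whole trial.

*Step 1: a family of null laws.* The school-level effects contribute
$$\sigma_3^2\,\mathbf 1\mathbf 1^T+\sigma_s^2\big(\tfrac12\mathbf 1\mathbf 1^T+2c_ic_i^T\big) \tag{S12}$$
to $V_i$. For $s\in[0,1]$, raise $\sigma_s^2$ by $s\delta^2/8$, lower $\sigma_3^2$ by $s\delta^2/16$, and remove the differential effect. This parameter value is allowed because $\delta\le4\sigma_3$. Under it, $Y_i\sim N(\mu_i,V_i+sd_id_i^T)$.

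These null laws are symmetric about $\mu$. So the test
$$\varphi(Y)=\tfrac12\{\varphi_+(Y)+\varphi_-(2\mu-Y)\}$$
has level $\gamma$ under each of them. Its expectation at the planning values is at least the power of the rule.

*Step 2: reduction.* Put $a_i=d_i^TV_i^{-1}d_i>0$ and $Z_i=d_i^TV_i^{-1}(Y_i-\mu_i)/a_i$. Under each law considered, $Y_i-\mu_i=b_id_i+\varepsilon_i$ with $\varepsilon_i\sim N(0,V_i)$. Here $b_i=1$ at the planning values, and $b_i\sim N(0,s)$ is independent of $\varepsilon_i$ under the null.

The residual $Y_i-\mu_i-Z_id_i$ does not involve $b_i$ and is uncorrelated with $Z_i$. It is therefore independent of $Z_i$ and has the same law in all cases. Averaging $\varphi$ over the residuals gives a test based on $Z$, whose law is $P_a$ or $Q_{a,s}$.

*Step 3: total precision.* By Theorem 3.2.1, it remains to show that $\sum_ia_i=d^TV^{-1}d\le\delta^2/v$. Let $M_c$ and $M_s$ be the incidence matrices of the $C$ cells and the $2m$ school-by-subgroup sets. Then
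$$V\succeq\sigma_e^2I+\sigma_c^2M_cM_c^T+\sigma_s^2M_sM_s^T.$$
The entries of $d$ are $\pm\delta/4$, and they are constant on each cell and each school-by-subgroup set. For any vector $w$, the Cauchy–Schwarz inequality gives
$$\frac{16}{\delta^2}(w^Td)^2\le\min\big\{N\|w\|^2,\ C\|M_c^Tw\|^2,\ 2m\|M_s^Tw\|^2\big\}.$$
Weighting these three bounds by $\sigma_e^2/N$, $\sigma_c^2/C$ and $\sigma_s^2/(2m)$ yields $v(w^Td)^2\le\delta^2\,w^TVw$. Taking $w=V^{-1}d$ proves (a).

(b) The ball $\mathcal K$ lies in $\{u:e^Tu>0\}$, so the two declarations are exclusive. At $\pm\delta$, we have $U\sim N(\pm\theta e,I_m)$. Under any null parameter, $U\sim N(w,\tilde\rho^2I_m)$ for some $\tilde\rho>0$, with $w_i$ proportional to $2X_i-1$. The arms are equal, so $w\perp e$. Proposition 3.1.1 now gives the level and the power. ∎

**Proof of Proposition 3.3.1.** We have $G_m-G_{m+2}=2h_{m+2}$, and $h_{m+2}(\cdot,0)$ decreases beyond $m$. Hence
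$$p_{m+2}-p_m=\int_{m+2}^{m+4}h_{m+2}(x,0)\,dx-2h_{m+2}(m+2,0)<0.$$
Since $p_5\approx0.779$ and $p_6\approx0.762$, it follows that $p_m<0.8$ for all $m\ge5$.

Part (a) follows from Theorems 3.1.1 and 3.3.1. For (b), the competing design has a value of $v$ at least as large as that of the balanced design. By (a), the balanced design therefore has $\theta>\theta_m$. Adding two schools increases $\theta$, and the resulting $t$ test has $m$ degrees of freedom. Its power exceeds $\pi_m(\theta_m)=1-\beta$. ∎

**Proof of Proposition 3.3.2.** (b) In a balanced design, $c_i$ and $\mathbf 1$ are orthogonal eigenvectors of $V_i$. Their eigenvalues satisfy $\lambda_c\le\lambda_{\mathbf 1}$, with equality when $\sigma_3=\sigma_b=0$. By (S12), raising $\sigma_s^2$ adds the same amount to both, while raising $\sigma_3^2$ adds only to $\lambda_{\mathbf 1}$. Neither change affects the orthogonal complement.

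For every $\rho>1$, there is thus a null law with mean $\mu$ in which both eigenvalues are multiplied by $\rho^2$. The $2m$ standardized projections of $Y-\mu$ on these eigenvectors are sufficient for testing it against the planning law. They have law $N(0,\rho^2I_{2m})$ under this null. At the planning values they have identity covariance and a mean of length $\theta$. Symmetrize the rule as in Step 1 of the proof of Theorem 3.3.1, and apply Proposition 3.1.1 and Theorem 3.1.1 in dimension $2m$.

(a) and (c). For (a), let $M=m$ and use the observation in the definition of $\mathcal E_m$. For (c), let $M=2m$, append to $U$ the school means standardized by their planning values, and pad $e$ with zeros. In either case the vector is $N(\pm\theta e,I_M)$ at the alternatives.

Under a null law, its coordinates are independent and its mean is orthogonal to $e$. The first $m$ coordinates have a common variance $\tilde\rho^2$. In (c), the others have variance at least $\tilde\rho^2$, because $\lambda_c\le\lambda_{\mathbf 1}$ always holds and is an equality at the planning values.

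Choose $r_0$ with $P(\chi_M\le r_0)=1-\beta$. For $\theta>r_0$, declare the corresponding sign on the balls of radius $r_0$ about $\pm\theta e$. The power is $1-\beta$. On these balls every null density is at most
$$(2\pi\tilde\rho^2)^{-M/2}e^{-(\theta-r_0)^2/(2\tilde\rho^2)}\le K_1(\theta-r_0)^{-M},$$
where $K_1$ depends only on $M$. So each ball has null probability at most $\gamma$ when $\theta=r_0+K_2\gamma^{-1/M}$, for a constant $K_2$ depending only on $M$ and $\beta$.

As $\gamma\to0$, the quantile $t_{\nu,1-\gamma}$ has exact order $\gamma^{-1/\nu}$. For $\nu<M$, this choice of $\theta$ gives $\theta/t_{\nu,1-\gamma}\to0$, and hence $\pi_\nu(\theta)\to0$. This proves (a) and (c). ∎
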